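\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{A Short Proof of the Learning Threshold\\ for Bandits with Depleting Arm-reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalvit and Zeevi studied a bandit problem in which arms of two types are drawn from a reservoir, and the chance of drawing an optimal arm decays with time or with use. They showed that regret is linear when these chances are summable, and obtained a near-converse through regret bounds for a nested UCB policy. We give a short, self-contained proof of these results for the same policy. One comparison of indices controls UCB on a pair of arms, whether or not their means differ. The bounds then follow from the fact that at most one pair is kept forever. The argument also gives the exact converse: the policy has sub-linear regret whenever the chances are not summable.
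\end{abstract}

\section{Introduction}

\textbf{Background.} In a countable-armed bandit \cite{kz20}, the decision maker chooses at each step between replaying a known arm and drawing a new one from a reservoir. Arms are either optimal or inferior, and neither mean reward is known. An arm can therefore be recognized as optimal only by comparison with an arm of the other type. A natural policy draws arms in pairs, discards pairs that look alike, and runs a two-armed bandit algorithm on the pair in hand.

\textbf{Depleting reservoirs.} Kalvit and Zeevi \cite{kz22} let the probability of an optimal draw decrease, either with time or with the number of draws. Their main result locates the rate of decrease at which learning fails. If the probabilities are summable, every policy has linear regret \cite[Theorem~1]{kz22}. In the other direction, a policy called \texttt{ALG2}, which knows nothing about the gap, the horizon or the reservoir, satisfies regret bounds that stay sub-linear until close to this threshold \cite[Theorems~3 and~5]{kz22}.

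\textbf{Challenges in the analysis.} Most of the work lies in the upper bounds. The test that discards a pair advances only when the less-sampled arm is pulled, so one must show that UCB1 does not neglect one of two equal arms. The proof in \cite{kz22} imports the resulting bound on the lifetime of a pair from \cite{kz20}, where it rests on a separate concentration theorem for UCB1 at zero gap. It also uses the regret bound of \cite{auer}, a persistence estimate built on two lemmas, two further lemmas on conditioning, and a tail bound for the number of pairs in each reservoir model. We know of no simpler published proof.

\textbf{Contributions.} Theorem~\ref{thm:main} contains Theorems~1, 3 and~5 of \cite{kz22}. The only concentration result we import is Hoeffding's inequality. The lower bound is a coupling, with no need to identify an optimal oracle policy. The upper bounds take two steps.
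\begin{enumerate}
\item At all but $16$ steps in expectation, the error in each empirical mean is at most three quarters of the UCB bonus. The remaining quarter forces balanced sampling of equal arms. The same inequality gives logarithmic regret on unequal arms.
\item A pair of unequal arms is kept forever with probability at least some $\beta>0$, and at most one pair is kept forever. So at most $1/\beta$ such pairs are drawn in expectation, whatever the reservoir does. This also limits the total number of pairs, in both models at once.
\end{enumerate}
The shorter proof gives somewhat more. If $\alpha(n)$ is the chance of an optimal draw at time $n$, the bound $\mathcal{O}(\log n/\alpha(n))$ becomes $\mathcal{O}(\log n+1/\alpha(n))$. Non-summability turns out to be exactly sufficient. We also cover initial probabilities above $1/2$, which the statements in \cite{kz22} allow but the proofs for \texttt{ALG2} exclude.

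For completeness, Theorem~\ref{thm:etc} derives the two explore-then-commit bounds of \cite{kz22} from the same counting. It is not used for the main theorem.

\subsection{Related literature}

\textbf{Bandits with finitely many arm-types.} Reservoir models go back to \cite{berry}. The two-type problem and the pairwise policies come from \cite{kz20}, and \cite{kz23} treats more types. For a static reservoir, \cite[Theorem~3]{kz20} already separates a $\log n$ term from a $1/\alpha$ term; our bound extends that form to depleting reservoirs. The models and algorithms below are those of \cite{kz22}. We also keep three of its ideas: the product formula in the lower bound, the use of a large Gaussian value to protect a pair during its first samples, and the product bound on the number of pairs in the endogenous model.

\textbf{Sampling rates of UCB.} Comparing indices on a concentration event is the method of Auer, Cesa-Bianchi and Fischer \cite{auer}. Balanced sampling of equal arms was proved in \cite{kz20,kz21}. Khamaru and Zhang \cite{khamaru} obtain asymptotic sampling rates for a fixed-horizon UCB by trapping each index between the true mean plus two multiples of the bonus. Our inequality \eqref{eq:index} is a crude anytime version of that comparison. We use it to count pulls directly up to a random time, and so never need the distribution of the sample counts.

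\subsection{Outline of the paper}

We set up the problem in \S\ref{sec:form} and recall the policies in \S\ref{sec:pol}. The reservoir models and the theorems are in \S\ref{sec:models}, and \S\ref{sec:end} concludes. Complete proofs follow in the technical appendix.

\section{Problem formulation}\label{sec:form}

\textbf{Primitives.} Every arm has a hidden type. Optimal arms have mean $\mu_1$, inferior arms have mean $\mu_2$, and $\Delta:=\mu_1-\mu_2\in(0,1]$. The $j$th pull of arm $i$ pays $X_{i,j}\in[0,1]$. Given the types, rewards are independent and have the mean of their type. They need not be identically distributed.

\textbf{Reservoir access.} At each time $t=1,2,\dots$ the decision maker pulls either an arm used before or a new arm from the reservoir. Given the past, a new arm is optimal with probability $\alpha(t)$, specified in \S\ref{sec:models}. A pair of arms is \emph{homogeneous} if their types agree and \emph{heterogeneous} otherwise.

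\textbf{Admissible controls.} A policy $\pi$ may use past observations and independent randomization. Its expected regret $\E R_n^\pi$ equals $\Delta$ times the expected number of pulls of inferior arms up to time $n$.

\section{Distribution-agnostic policies}\label{sec:pol}

Both policies of \cite{kz22} work in \emph{epochs}, each devoted to one new pair. Within an epoch we label the arms $1,2$ and write
\[
\bar X_{i,m}:=\frac1m\sum_{j=1}^m X_{i,j},\qquad S_m:=\sum_{j=1}^m (X_{1,j}-X_{2,j}).
\]
Also, $N_i(u)$ is the number of pulls of arm $i$ among the first $u$ pulls of the epoch.

\subsection{Explore-then-commit}

\begin{algorithm}[H]
\caption{\texttt{ALG1}$(n,\delta)$ of \cite{kz22}, with $m=\lceil 2\delta^{-2}\log n\rceil$}
\begin{algorithmic}[1]
\State Pull two new arms in succession, then pull each $m-1$ more times.
\State If $|S_m|<\delta m$, discard both and return to step 1.
\State Otherwise commit forever to the arm with the larger $\bar X_{i,m}$.
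\end{algorithmic}
\end{algorithm}

\subsection{Nested UCB}

\begin{algorithm}[H]
\caption{\texttt{ALG2} of \cite{kz22}}
\begin{algorithmic}[1]
\State Pull two new arms in succession, and draw an independent standard Gaussian $Z$.
\For{$u=2,3,\dots$}
\State Set $m=\min\{N_1(u),N_2(u)\}$.
\State If $|Z+S_m|<4\sqrt{m\log m}$, discard both arms and return to step 1.
\State Otherwise pull an arm $i$ maximizing $\bar X_{i,N_i(u)}+\sqrt{2\log u/N_i(u)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} The next proposition is all we need to know about \texttt{ALG2}. Let $\bar\Phi$ be the standard Gaussian upper tail, and put
\[
\beta:=\tfrac12\,\bar\Phi(64/\Delta^2).
\]

\begin{proposition}[A single epoch]\label{prop}
Condition on the past at the start of an epoch of \textup{\texttt{ALG2}} and on the types of its two arms. Let $T\leqslant\infty$ be its length.
\begin{enumerate}
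\item[(a)] If the pair is homogeneous, then $\E T\leqslant120$.
\item[(b)] If it is heterogeneous, its first $n$ pulls include at most $17+7\Delta^{-2}\log n$ inferior pulls in expectation.
\item[(c)] If it is heterogeneous, then $\Pp(T=\infty)\geqslant\beta$.
\end{enumerate}
\end{proposition}

\textbf{Remark.} The bounds of \cite{kz22} use the constant $\beta_\Delta:=\frac12\bar\Phi(T_0+4\sqrt{T_0\log T_0})$, where $T_0:=\lceil(64/\Delta^2)\log^2(64/\Delta^2)\rceil$. Since $T_0\geqslant64/\Delta^2$, we have $\beta\geqslant\beta_\Delta$.

\section{Models of the arm-reservoir and regret bounds}\label{sec:models}

\begin{model}[Exogenous]\label{exo}
The sequence $\alpha(t)$ is deterministic and non-increasing, and $\alpha(1)=c\in(0,1)$. Put $a_t:=\alpha(t)$.
\end{model}

\begin{model}[Endogenous]\label{endo}
If $j$ arms were drawn before time $t$, then $\alpha(t)=g(j)$. Here $g$ is deterministic, positive and non-increasing, and $g(0)=c\in(0,1)$. Put $a_t:=g(t-1)$.
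\end{model}

In both models $(a_t)$ is deterministic and non-increasing, and $a_t\leqslant\alpha(t)\leqslant c$.

\subsection{The learning threshold}

\begin{theorem}[Threshold for sub-linear regret, and bounds for \texttt{ALG2}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item In either model, every policy $\pi$ satisfies
\[
\E R_n^\pi\geqslant\Delta n\exp\Big(-\frac1{1-c}\sum_{t=1}^n a_t\Big).
\]
In particular, $\E R_n^\pi=\Omega(\Delta n)$ if $\sum_t a_t<\infty$.

\item In either model, whenever $a_n>0$, the policy $\pi=\textup{\texttt{ALG2}}$ satisfies
\begin{equation}\label{eq:finite}
\E R_n^\pi\leqslant\frac{7\log n}{\Delta\beta}+\frac{120\,\Delta}{(1-c)\beta\,a_n}.
\end{equation}
In particular, under Model~\ref{exo},
\[
\limsup_{n\to\infty}\frac{\alpha(n)\,\E R_n^\pi}{\log n}\leqslant\frac{8}{\Delta\beta_\Delta}.
\]

\item Under Model~\ref{endo}, the policy $\pi=\textup{\texttt{ALG2}}$ satisfies
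\[
\limsup_{n\to\infty}\frac{\E R_n^\pi}{\log n}\leqslant\frac{16c}{\Delta}\,G,
\qquad\text{where }\ G:=\sum_{k=0}^\infty\exp\Big(-\beta_\Delta\sum_{j=0}^{k-1}g(2j)\Big).
\]

\item In either model, if $\sum_t a_t=\infty$, then $\pi=\textup{\texttt{ALG2}}$ has $\E R_n^\pi=o(n)$.
\end{enumerate}
\end{theorem}

\textbf{Discussion.} Parts 1, 2 and 3 give Theorems 1, 3 and 5 of \cite{kz22}, respectively. The abstract of \cite{kz22} announces the conclusion of part 4, but its theorems yield it only when $\alpha(n)=\omega(\log n/n)$ in Model~\ref{exo}, or $G<\infty$ in Model~\ref{endo}. Part 4 also covers, for instance, $a_t\asymp1/(t\log t)$.

\subsection{Polynomial depletion and explore-then-commit}

\begin{theorem}[Bounds for \texttt{ALG1}$(n,\delta)$]\label{thm:etc}
Let $a_t=ct^{-\gamma}$ with $\gamma\in[0,1)$, and put $s:=1/(1-\gamma)$ and $r:=\lceil s-1\rceil$. Suppose that $0<\delta<\Delta$, or that $\delta=\Delta$ and each type has a single reward distribution. Then $\pi=\textup{\texttt{ALG1}}(n,\delta)$ satisfies
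\begin{align*}
\limsup_{n\to\infty}\frac{\E R_n^\pi}{(\log n)^s}&\leqslant12\Delta\Big(\frac8{\delta^2c}\Big)^s r!&&\text{under Model~\ref{exo}},\\
\limsup_{n\to\infty}\frac{\E R_n^\pi}{\log n}&\leqslant\frac{24\Delta}{\delta^2}\Big(\frac4c\Big)^s r!&&\text{under Model~\ref{endo}}.
\end{align*}
\end{theorem}

\textbf{Remark.} These are the bounds of Theorems 2 and 4 of \cite{kz22} with the constants halved. The endpoint $\delta=\Delta$ is permitted there, although the proof requires $\delta<\Delta$. Some assumption on the rewards is needed at that endpoint, as an example in Appendix~\ref{app:etc} shows.

\section{Concluding remarks}\label{sec:end}

The proof of Theorem~\ref{thm:main} uses \texttt{ALG2} only through Proposition~\ref{prop}. Any rule for playing and discarding a pair that has those three properties, with whatever constants, therefore attains the same threshold. We have not optimized constants, and we do not claim that the term $1/a_n$ in \eqref{eq:finite} is sharp.

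\begin{thebibliography}{9}

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47 (2002), 235--256.

\bibitem{berry} D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics} 25 (1997), 2103--2116.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58 (1963), 13--30.

\bibitem{kz20} A.~Kalvit and A.~Zeevi. From finite to countable-armed bandits. \emph{NeurIPS} (2020). arXiv:2105.10721.

\bibitem{kz21} A.~Kalvit and A.~Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. \emph{NeurIPS} (2021). arXiv:2106.02126.

\bibitem{kz22} A.~Kalvit and A.~Zeevi. Bandits with dynamic arm-acquisition costs. \emph{58th Allerton Conference on Communication, Control, and Computing} (2022). arXiv:2110.12118.

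\bibitem{kz23} A.~Kalvit and A.~Zeevi. Complexity analysis of a countable-armed bandit problem. \emph{Algorithmic Learning Theory}, PMLR 201 (2023), 850--890.

\bibitem{khamaru} K.~Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595 (2024).

\end{thebibliography}

\appendix

\section*{Technical appendix: Organization}

Appendices~\ref{app:prop} and~\ref{app:main} form the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:etc} treats explore-then-commit.

Hoeffding's lemma \cite{hoeffding} states that $\E e^{\lambda(X-\E X)}\leqslant e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. By Chernoff's bound, a signed sum $Y$ of $\ell$ independent centered rewards therefore satisfies
\begin{equation}\label{eq:hoeff}
\Pp(Y\geqslant x)\leqslant e^{-x^2/(2v)}\qquad(x\geqslant0)
\end{equation}
with $v=\ell/4$. If an independent standard Gaussian is added to $Y$, the same holds with $v=1+\ell/4$.

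\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Draw both infinite reward sequences in advance, and let $\nu_1,\nu_2$ be their means. Put
\[
\tau:=\inf\{m\geqslant1:|Z+S_m|<4\sqrt{m\log m}\}\geqslant2 .
\]
The epoch continues exactly as long as $\min\{N_1,N_2\}<\tau$.

Call an integer $u\geqslant2$ \emph{good} if
\[
|\bar X_{i,\ell}-\nu_i|\leqslant\tfrac34\sqrt{2\log u/\ell}\qquad\text{for } i=1,2\text{ and all }1\leqslant\ell\leqslant u .
\]
By \eqref{eq:hoeff}, each of these $2u$ inequalities fails with probability at most $2u^{-9/4}$. So the number $B$ of integers $u\geqslant2$ that are not good satisfies $\E B\leqslant\sum_{u\geqslant2}4u^{-5/4}\leqslant16$. If $u$ is good and step 5 chooses arm $i$ over arm $j$, comparing their indices gives
\begin{equation}\label{eq:index}
\nu_i+\frac74\sqrt{\frac{2\log u}{N_i(u)}}\ \geqslant\ \nu_j+\frac14\sqrt{\frac{2\log u}{N_j(u)}}.
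\end{equation}
Different pulls of arm $i$ have different values of $N_i(u)\geqslant1$. Hence an upper bound on $N_i(u)$ at such pulls also bounds their number.

\textbf{(a)} If $\nu_1=\nu_2$, then \eqref{eq:index} gives $N_i(u)\leqslant49\min\{N_1(u),N_2(u)\}\leqslant49(\tau-1)$. Therefore
\[
T\leqslant2+B+98(\tau-1).
\]
For $m\geqslant2$, \eqref{eq:hoeff} with $v=1+m/2\leqslant m$ gives
\[
\Pp(\tau>m)\leqslant\Pp\big(|Z+S_m|\geqslant4\sqrt{m\log m}\big)\leqslant2m^{-8}.
\]
Thus $\E(\tau-1)\leqslant1+2\sum_{m\geqslant2}m^{-8}<1.01$, and $\E T\leqslant120$.

\textbf{(b)} If $\nu_j-\nu_i=\Delta$ and $u\leqslant n$, then \eqref{eq:index} gives $N_i(u)\leqslant\frac{49}{8}\Delta^{-2}\log n$. So the inferior arm receives at most $1+B+7\Delta^{-2}\log n$ of the first $n$ pulls.

\textbf{(c)} Since $Z$ is symmetric, we may assume that arm $1$ is optimal. By \eqref{eq:hoeff}, the event
\[
S_m\geqslant\Delta m-2\sqrt{m\log m}\quad\text{for all }m\geqslant2
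\]
has probability at least $1-\sum_{m\geqslant2}m^{-4}\geqslant\frac12$. It is independent of the event $Z\geqslant64/\Delta^2$, so both occur with probability at least $\beta$. The AM--GM inequality and $\log m\leqslant(3/e)m^{1/3}$ give
\[
\frac{64}{\Delta^2}+\frac{\Delta m}2+\frac{\Delta m}2\geqslant3(16m^2)^{1/3}\geqslant7m^{2/3}\geqslant6\sqrt{m\log m}.
\]
When both events occur, $Z+S_m\geqslant4\sqrt{m\log m}$ for all $m\geqslant2$, and so $\tau=T=\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The lower bound}

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with means $a_1,a_2,\dots$. To realize Model~\ref{exo}, make an arm drawn at time $t$ optimal exactly when $\xi_t=1$. To realize Model~\ref{endo}, do the same for the $t$th arm drawn. If $\xi_1=\dots=\xi_n=0$, the first $n$ pulls of any policy are inferior. Hence $\E R_n^\pi\geqslant\Delta n\prod_{t\leqslant n}(1-a_t)$. Part 1 follows from $1-x\geqslant e^{-x/(1-c)}$ for $0\leqslant x\leqslant c$. \hfill$\square$

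\subsection{The upper bounds}

Run \texttt{ALG2} forever. Let $W\leqslant\infty$ be the number of epochs, $W_n$ the number begun by time $n$, and $H$ the total number of heterogeneous epochs. Epoch $k$ starts at time $t_k$ and has length $T_k$. Its arms are optimal with probabilities $p_k=\alpha(t_k)$ and $q_k=\alpha(t_k+1)$, both determined when it starts. Given the past, it is heterogeneous with probability
\[
h_k:=p_k(1-q_k)+q_k(1-p_k)\geqslant(1-c)\,a_{t_k}.
\]
The events ``epoch $k$ is heterogeneous and never ends'' are disjoint. By Proposition~\ref{prop}(c), their probabilities sum to at least $\beta\,\E H$. Therefore
\begin{equation}\label{eq:count}
(1-c)\,\E\sum_{k\leqslant W}a_{t_k}\ \leqslant\ \E\sum_{k\leqslant W}h_k\ =\ \E H\ \leqslant\ \frac1\beta .
\end{equation}
Whether an epoch begins by time $n$ is decided before its arms are drawn. We may thus sum Proposition~\ref{prop}(a,b) over these epochs to get
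\begin{equation}\label{eq:regret}
\E R_n^\pi\ \leqslant\ \frac{7\log n}{\Delta}\,\E H+120\Delta\,\E W_n\ \leqslant\ \frac{7\log n}{\Delta\beta}+120\Delta\,\E W_n .
\end{equation}

\textbf{Part 2.} Since $(a_t)$ is non-increasing, $a_nW_n\leqslant\sum_{k\leqslant W}a_{t_k}$. So \eqref{eq:count} and \eqref{eq:regret} give \eqref{eq:finite}. For the limit, multiply by $a_n/\log n$ and use $a_n\leqslant1$ and $\beta\geqslant\beta_\Delta$. If $a_n$ is eventually zero, the limit is zero.

\textbf{Part 3.} We may assume $G<\infty$. Since $g\leqslant c$, we have $G\geqslant\sum_{k\geqslant0}e^{-\beta ck}\geqslant1/(\beta c)$. By \eqref{eq:regret}, it thus suffices to show $\E W<\infty$. If $\inf g>0$, this follows from \eqref{eq:count}. Otherwise $p_k=g(2k-2)\leqslant\frac12$ for all $k$ beyond some $k_0$, and for these $k$ we have $h_k=p_k+q_k(1-2p_k)\geqslant p_k$. The $h_k$ are deterministic in this model, so Proposition~\ref{prop}(c) gives
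\[
\E W=\sum_{k\geqslant0}\Pp(W>k)\leqslant\sum_{k\geqslant0}\prod_{j=1}^k(1-\beta h_j)\leqslant\sum_{k\geqslant0}\exp\Big(k_0-\beta\sum_{j=1}^kp_j\Big)\leqslant e^{k_0}G .
\]

\textbf{Part 4.} By Proposition~\ref{prop}(a) and \eqref{eq:count}, the sum of $a_{t_k}T_k$ over homogeneous epochs has finite mean. So does $H$, and hence both are almost surely finite. On the event $W=\infty$, the epochs are finite and partition the time axis. Almost surely on that event,
\[
\sum_{t\geqslant1}a_t\leqslant\sum_{k\geqslant1}a_{t_k}T_k<\infty,
\]
because heterogeneous epochs add only finitely many finite terms. Thus $\sum_ta_t=\infty$ forces $W<\infty$ almost surely. Since $W_n/n\leqslant\min\{1,W/n\}$, bounded convergence gives $\E W_n=o(n)$. Now apply \eqref{eq:regret}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:etc}}\label{app:etc}

Let \texttt{ALG1}$(n,\delta)$ continue past time $n$, and define $p_k,q_k,h_k,H$ as above. Here
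\[
p_k=c\,\big(1+2M(k-1)\big)^{-\gamma},
\]
with $M=m$ in Model~\ref{exo} and $M=1$ in Model~\ref{endo}.

A heterogeneous epoch ends in commitment with probability at least some $\rho=\rho_n$ with $\liminf_n\rho_n\geqslant\frac12$. For $\delta<\Delta$, \eqref{eq:hoeff} allows $\rho=1-e^{-(\Delta-\delta)^2m}$. For $\delta=\Delta$, use the central limit theorem, or take $\rho=1$ if all rewards are deterministic. Let $n$ be large enough that $\rho>0$. As in \eqref{eq:count}, $\E H\leqslant1/\rho$.

By \eqref{eq:hoeff}, an epoch commits to an inferior arm with probability at most $2e^{-\delta^2m}\leqslant2n^{-2}$. At most $n$ epochs begin by time $n$, so wrong commitments cost at most $2\Delta$ in expectation. Exploration costs at most $2\Delta m$ in each epoch that contains an inferior arm. If $p_k>\frac12$, epoch $k$ contains one with conditional probability $h_k+(1-p_k)(1-q_k)\leqslant2h_k$. Writing $N$ for the number of epochs played with $p_k\leqslant\frac12$, we obtain
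\begin{equation}\label{eq:etc}
\E R_n^\pi\leqslant2\Delta+2\Delta m\,(2/\rho+\E N).
\end{equation}

Let $k$ be the $j$th index with $p_k\leqslant\frac12$. Then
\[
h_k\geqslant p_k\geqslant\tfrac c2(1+2Mj)^{-\gamma}\geqslant\tfrac c2(3Mj)^{-\gamma}.
\]
The middle inequality is clear if $k=j$. Otherwise it follows from $p_{k-j}>\frac12$ and $p_k\geqslant p_{k-j}(1+2Mj)^{-\gamma}$. With $\lambda:=\frac{\rho c}2(3M)^{-\gamma}$, we therefore have
\[
\Pp(N=j)\geqslant\lambda j^{-\gamma}\,\Pp(N\geqslant j)\qquad(j\geqslant1).
\]
In particular $\Pp(N>j)\leqslant e^{-\lambda j^{1-\gamma}}$, so $\E N<\infty$. By Jensen's inequality,
\[
\E N=\sum_{j\geqslant1}\Pp(N\geqslant j)\leqslant\frac1\lambda\sum_{j\geqslant1}j^\gamma\,\Pp(N=j)\leqslant\frac{(\E N)^\gamma}{\lambda}.
\]
Hence $\E N\leqslant\lambda^{-s}=(2/(\rho c))^s(3M)^{s-1}$. Insert this into \eqref{eq:etc} and use $\liminf\rho\geqslant\frac12$, $4\leqslant(4/c)^s$ and $3^{s-1}\leqslant3^r\leqslant5\,r!$. The result is
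\[
\E R_n^\pi\leqslant(12+o(1))\,\Delta\,(4/c)^s\,r!\;mM^{s-1}.
\]
Both bounds follow, since $m\sim2\delta^{-2}\log n$. \hfill$\square$

\textbf{The endpoint $\boldsymbol{\delta=\Delta}$.} Take $\gamma=0$ and $c=\delta=\Delta=\frac12$, and fix $\varepsilon\in(0,\frac12)$. Inferior arms always pay $0$. The first pull of an optimal arm pays $1$ with probability $\varepsilon$, and $(\frac12-\varepsilon)/(1-\varepsilon)<\frac12$ otherwise. Its later pulls pay $\frac12$. Thus every pull of an optimal arm has mean $\frac12$.

For $m\geqslant3$, homogeneous pairs are always discarded, and a heterogeneous pair leads to commitment with probability exactly $\varepsilon$. So $\E H=1/\varepsilon$, and each heterogeneous epoch costs $\Delta m\sim4\log n$. The law of the sequence of epoch outcomes does not depend on $n$, while $n/(2m)\to\infty$. By monotone convergence, $\liminf_n\E R_n^\pi/\log n\geqslant4/\varepsilon$. For $\varepsilon=10^{-3}$ this exceeds $768$, the value of the bounds in Theorems 2 and 4 of \cite{kz22}. So those bounds can fail at $\delta=\Delta$ when rewards are not identically distributed.

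\end{document}
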